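# Sample Complexity of Verifying Ergodicity in Distributionally Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributionally robust average-reward reinforcement learning often assume that every policy mixes within $t_{\rm mix}$ steps and that the uncertainty set preserves this property. We study how many samples from a generative model are needed to check these assumptions. Checking all policies takes $\widetilde\Theta(|\mathbf S|^2|\mathbf A|t_{\rm mix})$ samples, even if the only MDPs to be rejected are multichain. Checking the policy that the learner outputs is cheaper by a factor of $|\mathbf S|$. With $\widetilde O(t_{\rm mix})$ samples per state-action pair, the empirical chain of that policy has the correct mixing time up to a factor $O(\log|\mathbf S|)$, although the policy is computed from the same samples. This requires neither reversibility nor a lower bound on transition or stationary probabilities. For a single Markov chain, it gives a mixing-time estimator with the near-optimal query complexity $\widetilde O(|\mathbf S|t_{\rm mix})$, answering a question of Bhattacharya and Valiant. For KL and $f_k$ uncertainty sets around a single chain, the verification cost jumps from linear to at least quadratic in $|\mathbf S|$ as the radius crosses $1/t_{\rm mix}$, up to logarithms.

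## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) seeks policies that still perform well when the deployed system differs from the simulator. Under the average-reward criterion, this raises a question of stability: a small change of the transition kernel can create a second recurrent class and change the long-run reward completely.

Chen, Wang and Si [6] addressed this with two assumptions. Every policy of the nominal Markov decision process (MDP) must be uniformly ergodic, and the uncertainty radius must lie below a model-dependent threshold. Their algorithms run without knowing the mixing time. A user, however, needs information about mixing in order to:

- evaluate the error bound;
- decide whether the chosen radius is admissible;
- know whether the deployed policy is stable.

Can this information be obtained from the data? Lemma B.3 of [6] shows that the empirical MDP inherits uniform ergodicity once every transition has been observed many times. This takes more than $1/\mathfrak p_\wedge$ samples per state-action pair, where $\mathfrak p_\wedge$ is the smallest positive transition probability. Non-robust learning to constant accuracy needs only $\widetilde O(t_{\rm mix})$ samples per pair [16]. At that budget, every empirical row can be nearly singular with respect to the true row.

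We make three contributions.

First, we prove that the empirical chain still mixes at this budget (Theorem 4.2). For any Markov chain, $O(t_{\rm mix}\log|\mathbf S|)$ samples per state give an empirical chain whose mixing time lies between $t_{\rm mix}/3$ and $16t_{\rm mix}\log_2|\mathbf S|$. This per-state sample size is optimal up to a constant. As a consequence, the mixing time can be estimated within a logarithmic factor from $\widetilde O(|\mathbf S|t_{\rm mix})$ queries. Bhattacharya and Valiant [4] achieved $\widetilde O(|\mathbf S|^{3/2}t_{\rm mix})$ and asked whether that is optimal.

Second, the theorem covers the data-dependent policy computed by the reduction algorithm of [6], after a negligible reward perturbation. The training samples therefore also certify a mixing time and a safe uncertainty radius for the learned policy (Theorem 4.4). The certificate is valid for every finite MDP.

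Third, no comparable certificate exists for all policies at once (Theorem 5.1). With two or more actions, verifying uniform ergodicity costs $\widetilde\Theta(|\mathbf S|^2|\mathbf A|t_{\rm mix})$ samples. This exceeds the cost of finding an $\varepsilon$-optimal nominal policy whenever $\varepsilon\gg|\mathbf S|^{-1/2}$, up to logarithms. A KL or $f_k$ adversary creates the same obstruction once its radius exceeds $1/t_{\rm mix}$ by a polylogarithmic factor.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms and upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. The appendices contain the full proofs.

## 2 Literature Review

**Table 1.** Samples needed to verify mixing within $T$ steps, as defined in Section 5. Here $\delta$ is the radius, and $k=1$ for KL.

| Object | Sample complexity | Origin |
|---|---|---|
| One chain | $\widetilde O(\lvert\mathbf S\rvert^{5/3}T)$ | [3] |
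| One chain | $\widetilde O(\lvert\mathbf S\rvert^{3/2}T)$ | [4] |
| One chain | $\widetilde\Theta(\lvert\mathbf S\rvert T)$ | Corollary 4.3, Proposition 5.2 |
| All policies of an MDP | $\widetilde\Theta(\lvert\mathbf S\rvert^2\lvert\mathbf A\rvert T)$ | Theorem 5.1(a) |
| Uncertainty set of a chain, $k\delta T\lesssim 1/\log\lvert\mathbf S\rvert$ | $\widetilde O(\lvert\mathbf S\rvert T)$ | Theorem 5.1(b) |
| Uncertainty set of a chain, $k\delta T=C\log^5\lvert\mathbf S\rvert$ | $\widetilde\Omega(\lvert\mathbf S\rvert^2T)$ | Theorem 5.1(c) |

**Estimation of Mixing Times:** Batu et al. [3] and Bhattacharya and Valiant [4] apply distribution tests to independent trajectories from each starting state. The latter record $\Omega(|\mathbf S|t_{\rm mix})$ as the only lower bound known to them. From a single trajectory, the relaxation time can be estimated at a cost proportional to $1/\pi_\star$, where $\pi_\star$ is the least stationary probability [9, 18]. This is near-linear in $|\mathbf S|$ when the stationary law is nearly uniform. For queues, $\pi_\star$ can be exponentially small, and with transient states it is zero.

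**Average-Reward RL and DR-RL:** Optimal non-robust rates appear in [16, 21]. Robust rates appear in [6] under uniform ergodicity, in [12] under weak communication, and in [20] for total variation sets. These rates concern the value of a given reward. Mixing concerns all $2^{|\mathbf S|}$ indicator rewards at once, so a union bound loses a factor of $|\mathbf S|$. Two negative results are related: the optimal bias span cannot be estimated efficiently [14], and checking the unichain property of a known MDP is NP-hard [13]. Our lower bounds are statistical and allow unlimited computation.

**Sparse Random Chains:** Mixing times and spectral gaps are known for specific random models [5, 7]. Theorem 4.2 allows an arbitrary mean kernel.

**Techniques:** We use the total-variance argument of [2], the leave-one-out argument of [1], the reward perturbation of [11], and sign-pattern counting [8, 17]. The lower bounds use moment matching as developed for support-size estimation [15, 19]. To our knowledge, the passage to complex discount factors of modulus greater than one is new in this setting, as is the hard MDP.

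## 3 Preliminaries

### 3.1 Markov Decision Processes

An MDP has finite state and action spaces $\mathbf S,\mathbf A$, rewards $r(s,a)\in[0,1]$, and an unknown nominal kernel $P=(p_{s,a})$. Put $N=|\mathbf S|\ge2$. Let $\Pi$ be the set of stationary deterministic policies. A policy $\pi$ induces a chain $P_\pi$ with average reward $g_P^\pi$.

A generative model returns independent draws from any requested $p_{s,a}$. The empirical kernel $\widehat P=(\widehat p_{s,a})$ is formed from $n$ draws per pair. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.2 Uniform Ergodicity

A chain $K$ is uniformly ergodic if $K^t(x,\cdot)$ converges to the same law $\rho$ from every $x$. Its mixing time is
$$t_{\rm mix}(K)=\min\{t\ge1:\max_x\|K^t(x,\cdot)-\rho\|_{\rm TV}\le1/4\}.$$
For other chains, set $t_{\rm mix}(K)=\infty$. A chain is *multichain* if it has two disjoint nonempty closed sets.

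Let $\bar d_K(t)=\max_{x,x'}\|K^t(x,\cdot)-K^t(x',\cdot)\|_{\rm TV}$. This is the total variation contraction coefficient of $K^t$. It is nonincreasing and submultiplicative [10, Chapter 4], and
$$\bar d_K(t_{\rm mix}(K))\le\tfrac12,\qquad \bar d_K(t)\le\tfrac14\ \Longrightarrow\ t_{\rm mix}(K)\le t.\tag{3.1}$$

### 3.3 Uncertainty Sets

For $k>1$ and $q\ll p$, let
$$D_k(q\|p)=\sum_y p(y)f_k\!\left(\frac{q(y)}{p(y)}\right),\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}.$$
Let $D_1$ be the KL divergence. The uncertainty set $\mathcal P$ is the product of the balls $\mathcal P_{s,a}=\{q\ll p_{s,a}:D_k(q\|p_{s,a})\le\delta\}$. The set $\widehat{\mathcal P}$ is defined in the same way around $\widehat P$. The robust average reward $g_{\mathcal P}^\pi$ is the infimum of the average reward of $\pi$ over sequences of kernels from $\mathcal P$.

## 4 Algorithms and Sample Complexity Upper Bounds

### 4.1 Ergodicity of the Empirical Chain

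The following definition measures how strongly a policy depends on the samples at any one state.

**Definition 4.1.** Let $\widehat\pi\in\Pi$ be computed from the samples and independent auxiliary randomness. It is *$(M,\beta)$-predictable* if there are lists $\mathcal L_x\subseteq\Pi$, $x\in\mathbf S$, such that:

- $|\mathcal L_x|\le M$;
- $\mathcal L_x$ is determined by the auxiliary randomness and the samples at states other than $x$;
- $\widehat\pi\in\bigcap_x\mathcal L_x$ with probability at least $1-\beta$.

A fixed policy has $M=1$, and every rule has $M=|\mathbf A|^N$.

**Theorem 4.2.** *Let $P$ be any kernel, let $\beta\in(0,1)$, and let $\widehat\pi$ be $(M,\beta)$-predictable. For a sufficiently large absolute constant $C_0$, put*
$$\tau=t_{\rm mix}(P_{\widehat\pi}),\qquad \widehat\tau=t_{\rm mix}(\widehat P_{\widehat\pi}),\qquad t_n=\Big\lfloor\frac{n}{C_0\log(NM/\beta)}\Big\rfloor .$$
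*With probability at least $1-3\beta$, both of the following hold.*

*(i) $\min\{\tau,t_n\}\le3\widehat\tau$.*

*(ii) If $\tau\le t_n$, then $\bar d_{\widehat P_{\widehat\pi}}(t)\le14N^{3/2}2^{-t/(2\tau)}$ for every $t$. In particular, $\widehat\tau\le16\tau\log_2N$.*

> **Algorithm 1: Mixing Certificate**
>
> **Input:** $\widehat P,\widehat\pi,n,M,\beta$.
>
> Compute $\widehat t=3t_{\rm mix}(\widehat P_{\widehat\pi})$.
>
> **Return** $\widehat t$ if $\widehat t<t_n$, and "undecided" otherwise.

Suppose that the event of Theorem 4.2 holds. If a number is returned, then (i) gives $\tau\le\widehat t<t_n$. Part (ii) then applies, so
$$\tau\le\widehat t\le48\tau\log_2N.\tag{4.1}$$
By (ii), a number is returned whenever $t_n>48\tau\log_2N$.

**Corollary 4.3.** *There is an algorithm which, given next-state queries to any chain with unknown mixing time $\tau<\infty$, has the following guarantee. With probability at least $1-\beta$, it returns $\widehat t$ satisfying (4.1) after*
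$$O\Big(N\tau\log N\,\log\frac{N\log_2(2\tau)}{\beta}\Big)$$
*queries.*

*Proof.* In round $j\ge1$, run Algorithm 1 on fresh samples with $M=1$, $\beta_j=\beta/(6j^2)$ and $n_j=\lceil C_02^j\log(N/\beta_j)\rceil$. Stop when it returns a number. The failure probabilities sum to less than $\beta$. Outside these events, the procedure stops no later than the first round with $2^j>48\tau\log_2N$. ∎

### 4.2 Certified Robust Learning

We now attach the certificate to the discounted reduction of [6]. The reward perturbation below changes every robust average reward by at most $1/n$.

> **Algorithm 2: Certified Reduction**
>
> **Input:** $n\ge2,\ \beta,\ k,\ \delta$.
>
> 1. Form $\widehat P$ and $\widehat{\mathcal P}$, and set $\gamma=1-n^{-1/2}$.
> 2. Draw independent $\zeta(s,a)$ uniformly from $[0,1/n]$.
> 3. Solve $V(s)=\max_a\{r(s,a)+\zeta(s,a)+\gamma\min_{q\in\widehat{\mathcal P}_{s,a}}\sum_yq(y)V(y)\}$, and let $\widehat\pi$ be greedy.
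>
> **Return** $\widehat\pi$ and the output of Algorithm 1 on the same samples, with $M=5N|\mathbf A|^2n^2/\beta$.

**Theorem 4.4.** *For every finite MDP and every radius, the following hold with probability at least $1-3\beta$, where $\tau=t_{\rm mix}(P_{\widehat\pi})$.*

*(a) Algorithm 2 returns a number $\widehat t$ if $n\ge C\tau\log N\log(N|\mathbf A|n/\beta)$.*

*(b) Any returned number satisfies (4.1).*

*(c) If a number is returned and $k\delta\le1/(64\widehat t)$, then*
$$t_{\rm mix}(Q_{\widehat\pi})\le4\widehat t\quad\text{for all }Q\in\mathcal P\cup\widehat{\mathcal P},\qquad 0\le g_P^{\widehat\pi}-g_{\mathcal P}^{\widehat\pi}\le\tfrac43\sqrt{k\delta\widehat t}.$$

The condition in (c) can be checked from the data. The theorem certifies stability and the loss due to model shift. It makes no new claim about the optimality of $\widehat\pi$.

**Sketched Proof of Theorem 4.2(ii).** Write $\widehat K=\widehat P_{\widehat\pi}$. Consider the value function $u=(I-z\widehat K)^{-1}e_y$ for a unit reward at $y$ and a complex discount factor $z$. If the differences $u(x)-u(x')$ remain bounded on the disc $|z|\le2^{1/(2\tau)}$, then their Taylor coefficients decay geometrically. Geometric decay absorbs factors polynomial in $N$ at a logarithmic cost, so $N$ rewards suffice in place of $2^N$.

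The vector $u$ depends on row $x$ only through the scalar $u(x)$. Given the other rows, it therefore lies in a two-parameter algebraic family, on which Bernstein's inequality holds uniformly (Appendix B). In a seminorm that combines span and accumulated variance, the sampling error is then at most half the size of $u$ (Appendix C). This gives the required bound without any prior information about the mixing of $\widehat K$.

## 5 Hard Instances and Lower Bounds

Let $\mathcal F$ be a family of chains determined by $P$. A *$T$-verifier* is a possibly adaptive sampling algorithm that satisfies two requirements:

- It accepts with probability at least $2/3$ if every member of $\mathcal F$ has mixing time at most $T$.
- It rejects with probability at least $2/3$ if some member of $\mathcal F$ is multichain.

Its cost is its largest expected number of samples over instances of the first kind. Nothing is required on intermediate instances, so the lower bounds concern approximation within any finite factor.

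**Theorem 5.1.** *Let $N$ be sufficiently large.*

*(a) Let $\mathcal F=\{P_\pi:\pi\in\Pi\}$, with $|\mathbf A|\ge2$ and $T\ge C\log^2N$. The optimal cost lies between*
$$\frac{cN^2|\mathbf A|T}{\log^2N}\qquad\text{and}\qquad CN^2|\mathbf A|T\log N\log|\mathbf A|.$$

*(b) Let $|\mathbf A|=1$ and $\mathcal F=\mathcal P$. If $T\ge1$ and $k\delta T\le c/\log N$, the optimal cost is at most $CNT\log^2N$.*

*(c) Let $|\mathbf A|=1$ and $\mathcal F=\mathcal P$. If $0<\delta\le c/(k^2\log N)$ and $T=C\log^5N/(k\delta)$, the optimal cost is at least $cN^2T/\log^7N$. This remains true under the promise $t_{\rm mix}(P)\le T$.*

The next result shows that little can be improved in Theorem 4.2.

**Proposition 5.2.** *Let $K$ stay in place with probability $1-1/\tau_0$ and otherwise draw a uniform state, where $\tau_0\ge2$ is an integer. Then $c\tau_0\le t_{\rm mix}(K)\le2\tau_0$. Statements (b)–(d) hold with probability tending to one as $N\to\infty$.*

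*(a) Every $2\tau_0$-verifier for a single chain uses $\Omega(N\tau_0)$ expected samples on $K$.*

*(b) If $n\le\frac14\tau_0\log_2N$, then $\widehat K$ is multichain.*

*(c) If $n\ge\tau_0\log N$, then $t_{\rm mix}(\widehat K)\ge\tau_0\log N/(96\log(1+6n/\tau_0))$.*

*(d) For $T\ge C\log^2N$, there is a two-action MDP with $\max_\pi t_{\rm mix}(P_\pi)\le T$ and $1/\mathfrak p_\wedge=\Theta(NT/\log N)$ such that some $\widehat P_\pi$ is multichain if $n\le1/(4\mathfrak p_\wedge)$.*

By (d), the factor $1/\mathfrak p_\wedge$ in Lemma B.3 of [6] cannot be dropped from a statement about all policies. By Theorem 4.4, it is unnecessary for the learned policy.

## 6 Conclusion and Future Work

Verifying uniform ergodicity of an MDP has a cost quadratic in the number of states. Certifying the stability of the learned policy has a near-linear cost, and the training samples can be reused for it.

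Several questions remain. Theorem 5.1 leaves polylogarithmic gaps, and we give no upper bound to match part (c). Our mixing-time estimator runs in polynomial time, but we do not show that its running time is near-linear.

## References

1. A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
2. M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
3. T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. *JACM*, 2013.
4. B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. NeurIPS, 2015. arXiv:1504.04599.
5. C. Bordenave, P. Caputo, J. Salez. Cutoff at the "entropic time" for sparse Markov chains. *PTRF*, 2019.
6. Z. Chen, S. Wang, N. Si. Sample complexity of distributionally robust average-reward reinforcement learning. NeurIPS, 2025. arXiv:2505.10007.
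7. S. Coste. The spectral gap of sparse random digraphs. *Ann. IHP Probab. Stat.*, 2021.
8. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
9. D. Hsu et al. Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.*, 2019.
10. D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
11. G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.
12. C. Lu, Z. Chen, N. Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.
13. J. Tsitsiklis. NP-hardness of checking the unichain condition in average cost MDPs. *Oper. Res. Lett.*, 2007.
14. A. Tuynman, R. Degenne, E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. NeurIPS, 2024.
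15. G. Valiant, P. Valiant. Estimating the unseen. STOC, 2011.
16. S. Wang, J. Blanchet, P. Glynn. Optimal sample complexity for average reward Markov decision processes. ICLR, 2024.
17. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
18. G. Wolfer, A. Kontorovich. Improved estimation of relaxation time in non-reversible Markov chains. arXiv:2209.00175.
19. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
20. Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
21. M. Zurek, Y. Chen. The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. ALT, 2025.

# Appendices

## A Notation and Basic Properties

For $u\in\mathbb C^{\mathbf S}$ and a probability vector $p$, write
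$$p[u]=\sum_yp(y)u(y),\qquad \sigma_p^2(u)=p\big[|u-p[u]|^2\big],\qquad {\rm Span}(u)=\max_{x,y}|u(x)-u(y)|.$$
Given a chain $K$, let $\sigma(u)$ be the vector with entries $\sigma_{K(x,\cdot)}(u)$. Squares and absolute values of vectors are taken entrywise. A coupling argument gives ${\rm Span}(K^tu)\le\bar d_K(t){\rm Span}(u)$.

Let $\widehat p$ be the empirical law of $n$ draws from $p$. We will repeatedly use the inequality
$$|(\widehat p-p)[u]|\le\sqrt\eta\,\sigma_p(u)+\eta\,{\rm Span}(u).\tag{A.1}$$
For fixed real $u$, Bernstein's inequality gives (A.1) with $\eta=2L/n$, except with probability $2e^{-L}$. For fixed complex $u$, treating the real and imaginary parts separately gives $\eta=4L/n$, except with probability $4e^{-L}$.

Since $(t^{k-1}-1)/(k-1)\ge\log t$, we have $kf_k(t)\ge t\log t-t+1$. Together with the Hellinger bound on KL, this gives, for every $B\subseteq\mathbf S$,
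$$\big(\sqrt{q(B)}-\sqrt{p(B)}\big)^2\le D_1(q\|p)\le kD_k(q\|p).\tag{A.2}$$

The next lemma is a standard change-of-measure argument.

**Lemma A.1.** *Suppose $t_{\rm mix}(K)\le t$ and $\epsilon:=\sqrt{k\delta t}\le1/8$. Every chain in the uncertainty set of $K$ has mixing time at most $4t$. Every sequence of such chains changes the average reward by at most $4\epsilon/3$.*

*Proof.* By (A.2), the chain rule for KL and Pinsker's inequality, the perturbed and nominal laws of $2t$ steps from a common start differ by at most $\epsilon$ in total variation. Since $\bar d_K(2t)\le1/4$, a perturbed chain $Q$ has $\bar d_Q(2t)\le1/2$, and hence $\bar d_Q(4t)\le1/4$.

For a sequence of perturbed chains, let $\mu_i$ be the law at time $i$. Then $\|\mu_{i+2t}-\rho\|_{\rm TV}\le\epsilon+\frac14\|\mu_i-\rho\|_{\rm TV}$. Iterating gives $\limsup_i\|\mu_i-\rho\|_{\rm TV}\le4\epsilon/3$. ∎

## B Concentration along Algebraic Families

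We use the following form of Warren's theorem [17; 8, Corollary 2.1]. A collection of $m\ge\ell$ real polynomials of degree at most $D\ge1$ in $\ell$ variables realizes at most $(8eDm/\ell)^\ell$ sign vectors in $\{-1,0,1\}^m$.

**Lemma B.1.** *Let $U:\mathbb C^2\to\mathbb C^{\mathbf S}$ be a fixed polynomial map of degree at most $N$. With probability at least $1-N^{40}e^{-L}$, every $u$ in the range of $U$ satisfies (A.1) with $\eta=64L/n$.*

*Proof.* Subtracting $p[U]\mathbf 1$, we may assume that $p[U]\equiv0$. Put
$$\eta_0=4L/n,\qquad \|v\|_p=\sqrt{\eta_0}\,\sigma_p(v)+\eta_0{\rm Span}(v),\qquad \omega_y=\sqrt{\eta_0p(y)}+\eta_0.$$
We have $\|e_y\|_p\le\omega_y$, so $\|v\|_p\le\sum_y\omega_y|v(y)|$ for every $v$. If $p[v]=0$, we also have $\omega_y|v(y)|\le\|v\|_p$ for every $y$.

For nonzero $u$ in the range of $U$, choose $j$ maximizing $\omega_j|u(j)|$, and put $\tilde u=u/(\omega_ju(j))$. Then $|\omega_y\tilde u(y)|\le1$ for every $y$, and $\|\tilde u\|_p\ge1$. Define the *type* of $u$ to be $j$ together with the signs of
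$${\rm Re}(\omega_y\tilde u(y))-i/N,\qquad {\rm Im}(\omega_y\tilde u(y))-i/N\qquad(y\in\mathbf S,\ i=-N,\dots,N).$$
After multiplication by $|u(j)|^2$, these are at most $5N^2$ real polynomials of degree at most $2N$ in four real variables. Thus there are at most $N(20eN^3)^4\le N^{37}$ types. Two normalized vectors $\tilde u,v$ of the same type satisfy
$$\sum_y\omega_y|\tilde u(y)-v(y)|\le\sqrt2.$$

Choose one normalized representative of each type. Except with probability $4(N^{37}+N)e^{-L}\le N^{40}e^{-L}$, the bound $|(\widehat p-p)[v]|\le\|v\|_p$ holds for all representatives and all coordinate vectors. On this event, if $v$ represents the type of $u$, then
$$|(\widehat p-p)[\tilde u]|\le\|v\|_p+\sqrt2\le\|\tilde u\|_p+2\sqrt2\le4\|\tilde u\|_p.$$
Rescaling gives (A.1) with $\eta=16\eta_0$. ∎

## C Value Functions with Complex Discount Factors

This appendix is deterministic. Fix a chain $K$ with mixing time $\tau<\infty$ and stationary law $\rho$. Let $\bar Kw=\rho[w]\mathbf 1$ and $R=2^{1/(2\tau)}$. Note that
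$$\frac1{2\tau}\le1-R^{-2}\le\frac1\tau.$$
For $\phi\ge0$ and $|z|\le R$, define
$$\mathcal A(\phi)=\Big\|\sum_{t<\tau}K^t\phi\Big\|_\infty,\qquad \|u\|_*={\rm Span}(u)+\sqrt{\mathcal A(\sigma^2(u))},\qquad G_z=\sum_{t\ge0}z^t(K^t-\bar K).$$
The series converges by (3.1). The function $\|\cdot\|_*$ is a seminorm that vanishes on constants.

**Lemma C.1.** *For $|z|\le R$ and $w\in\mathbb C^{\mathbf S}$, we have $\|G_zw\|_*\le36\mathcal A(|w|)$.*

*Proof.* Let $a=\mathcal A(|w|)$, $h=G_zw$ and $v=\sum_{t<\tau}z^tK^tw$. Then $\|v\|_\infty\le\sqrt2a$ and $h=\sum_{j\ge0}z^{j\tau}(K^{j\tau}-\bar K)v$. Therefore
$$\|h\|_\infty\le\sum_{j\ge0}2^{j/2}\,2^{-j}\,2\sqrt2a\le10a.$$

Put $w'=w-\bar Kw$. Stationarity gives $\tau\rho[|w|]\le a$, so $\mathcal A(|w'|)\le2a$. Since $zKh=h-w'$, we have $|Kh|^2\ge R^{-2}|h|^2-2|h||w'|$. Hence
$$\sigma^2(h)=K|h|^2-|Kh|^2\le(K|h|^2-|h|^2)+|h|^2/\tau+2|h||w'|.$$
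Apply $\sum_{t<\tau}K^t$. The first term telescopes, and we obtain $\mathcal A(\sigma^2(h))\le(100+100+40)a^2$. Thus $\|h\|_*\le20a+16a$. ∎

**Lemma C.2.** *Let $|z|\le R$ and $\eta\tau\le2^{-14}$. Suppose that*
$$u=f+z(Ku+w),\qquad |w|\le\sqrt\eta\,\sigma(u)+\eta\,{\rm Span}(u)\mathbf 1.$$
*Then $\|u\|_*\le2\|G_zf\|_*$.*

*Proof.* Let $v=u-G_z(f+zw)$. The vector $v-zKv$ is constant, so
$${\rm Span}(v)\le R^\tau\bar d_K(\tau){\rm Span}(v)\le{\rm Span}(v)/\sqrt2.$$
Thus $v$ is constant. By Cauchy–Schwarz,
$$\mathcal A(|w|)\le\sqrt{\eta\tau\,\mathcal A(\sigma^2(u))}+\eta\tau\,{\rm Span}(u)\le\sqrt{\eta\tau}\,\|u\|_*.$$
Lemma C.1 now gives
$$\|u\|_*\le\|G_zf\|_*+36\sqrt2\sqrt{\eta\tau}\,\|u\|_*\le\|G_zf\|_*+\tfrac12\|u\|_*.\qquad∎$$

**Lemma C.3.** *For each $y$, the average of $\|G_ze_y\|_*^2$ over the circle $|z|=R$ is at most $98N\tau$.*

*Proof.* Let $f_t=(K^t-\bar K)e_y$ and $\Phi=\sum_tR^{2t}f_t^2$. We have $\|f_t\|_\infty\le\min\{1,2^{1-t/\tau}\}$, so $0\le\Phi\le8\tau$. By Parseval's identity, the average of $|G_ze_y|^2$ is $\Phi$. Since ${\rm Span}(h)^2\le4\sum_x|h(x)|^2$, the average squared span is at most $32N\tau$.

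Again by Parseval, the average of $\sigma^2(G_ze_y)$ is
$$\sum_tR^{2t}(Kf_t^2-f_{t+1}^2)=K\Phi-R^{-2}(\Phi-f_0^2)\le K\Phi-\Phi+9\cdot\mathbf 1.$$
Applying $\sum_{t<\tau}K^t$ gives at most $17\tau$ in each coordinate. Bounding the maximum over coordinates by their sum, the average of $\mathcal A(\sigma^2(G_ze_y))$ is at most $17N\tau$. The claim follows from $2(32+17)=98$. ∎

## D Sample Complexity Analysis

Let $K=P_{\widehat\pi}$, $\widehat K=\widehat P_{\widehat\pi}$ and $E=\widehat K-K$. We may assume $t_n\ge1$. The event $\widehat\pi\in\bigcap_x\mathcal L_x$ fails with probability at most $\beta$. Each part of Theorem 4.2 is proved on the intersection of this event with one further event, which also fails with probability at most $\beta$.

### D.1 Proof of Theorem 4.2(ii)

**Step 1: leaving out one state.** Fix $x$. Condition on the auxiliary randomness and on the samples at all other states. For $\pi\in\mathcal L_x$, let $W(z)$ be the matrix $I-z\widehat P_\pi$ with row and column $x$ deleted. For $y\in\mathbf S$, define $U(z,\alpha)\in\mathbb C^{\mathbf S}$ by
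$$U_x=\alpha\det W(z),\qquad U_{-x}={\rm adj}\,W(z)\,\big(e_y+z\alpha\widehat P_\pi e_x\big)_{-x},$$
where the subscript $-x$ deletes coordinate $x$. This polynomial map has degree at most $N$ and does not involve the samples at $x$.

Apply Lemma B.1 with $p=p_{x,\pi(x)}$ and $L=\log(N^{42}M/\beta)$. By a union bound over $x$, $y$ and $\pi\in\mathcal L_x$, its conclusion holds for all these maps with probability at least $1-\beta$. For $C_0$ large enough, $\eta=64L/n$ satisfies $\eta t_n\le2^{-14}$.

**Step 2: bounding the value function.** Suppose $\tau\le t_n$, and fix $y$. Take $\pi=\widehat\pi$ in Step 1. The determinant of $I-z\widehat K$ and the $N$ determinants $\det W(z)$ are polynomials equal to $1$ at $z=0$. Exclude their finitely many zeros, and set
$$u_z=(I-z\widehat K)^{-1}e_y.$$
For each $x$, the equations at the states other than $x$ give $\det W(z)\,u_z=U(z,u_z(x))$. Since (A.1) is homogeneous, Step 1 yields
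$$|Eu_z|\le\sqrt\eta\,\sigma(u_z)+\eta\,{\rm Span}(u_z)\mathbf 1.$$
Moreover, $u_z=e_y+z(Ku_z+Eu_z)$. By Lemmas C.2 and C.1,
$$|u_z(x)-u_z(x')|\le2\|G_ze_y\|_*\le72\tau\tag{D.1}$$
for all $x,x'$ and all non-excluded $z$ with $|z|\le R$.

**Step 3: extracting coefficients.** The function $z\mapsto u_z(x)-u_z(x')$ is rational. By (D.1), it has no pole in the closed disc $|z|\le R$. Its Taylor coefficients at zero are $\widehat K^t(x,y)-\widehat K^t(x',y)$. Parseval's identity, (D.1) and Lemma C.3 give
$$\sum_t2^{t/\tau}\,|\widehat K^t(x,y)-\widehat K^t(x',y)|^2\le392N\tau.$$

Let $\Delta_t=\|\widehat K^t(x,\cdot)-\widehat K^t(x',\cdot)\|_{\rm TV}$. Summing over $y$ and using Cauchy–Schwarz, we get
$$\sum_t2^{t/\tau}\Delta_t^2\le98N^3\tau.$$
The sequence $\Delta_t$ is nonincreasing. For $t\ge\tau$, the $\tau$ terms ending at $t$ therefore give $\tau2^{t/\tau-1}\Delta_t^2\le98N^3\tau$. Hence $\Delta_t\le14N^{3/2}2^{-t/(2\tau)}$. For $t<\tau$ this bound is trivial. Finally, (3.1) gives
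$$\widehat\tau\le\lceil2\tau\log_2(56N^{3/2})\rceil\le16\tau\log_2N.\qquad∎$$

### D.2 Proof of Theorem 4.2(i)

For each $\pi\in\Pi$, put $t(\pi)=\min\{t_{\rm mix}(P_\pi),t_n\}-1$. By (3.1), $\bar d_{P_\pi}(t(\pi))>1/4$. We can thus fix, independently of the data, a set $B_\pi$ such that the functions $f_j^\pi=P_\pi^j\mathbf 1_{B_\pi}$ satisfy ${\rm Span}(f^\pi_{t(\pi)})>1/4$.

Let $\eta_j$ be the least $\eta\ge0$ such that
$$|(\widehat p_{x,\pi(x)}-p_{x,\pi(x)})[v]|\le\sqrt\eta\,\sigma_{p_{x,\pi(x)}}(v)+\eta$$
for all $x$, all $\pi\in\mathcal L_x$ and $v\in\{f_j^\pi,(f_j^\pi)^2\}$. Conditioning as in Step 1 above, Bernstein's inequality gives $\Pr(\eta_j>2L/n)\le4NMe^{-L}$ for every $L>0$. Integrating this tail gives $\mathbb Ee^{n\eta_j/4}\le5NM$.

Put $H=\sum_{j<t_n}\eta_j$. By convexity, $\mathbb Ee^{nH/(4t_n)}\le5NM$. Thus, with probability at least $1-\beta$,
$$H\le\frac{4t_n}{n}\log\frac{5NM}{\beta}\le2^{-10}.$$

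Now take $\pi=\widehat\pi$ and $t=t(\widehat\pi)$, and drop the superscripts. Fix $x$, and let $V=\sum_{j<t}\big(\widehat K^{t-1-j}\sigma^2(f_j)\big)(x)$. We have
$$\sigma^2(f_j)=\widehat Kf_j^2-f_{j+1}^2-Ef_j^2,\qquad \sigma(f_j^2)\le2\sigma(f_j).$$
Telescoping and Cauchy–Schwarz give $V\le1+2\sqrt{HV}+H$, so $\sqrt V\le1.1$. Consequently,
$$|\widehat K^tf_0(x)-f_t(x)|=\Big|\sum_{j<t}\widehat K^{t-1-j}Ef_j(x)\Big|\le\sqrt{HV}+H<\frac1{16}.$$
This holds for every $x$, so $\bar d_{\widehat K}(t)>1/8$. If $\widehat\tau<\infty$, then $\bar d_{\widehat K}(3\widehat\tau)\le1/8$. Hence $3\widehat\tau\ge t+1=\min\{\tau,t_n\}$. ∎

### D.3 Proof of Theorem 4.4

It suffices to show that $\widehat\pi$ is $(M,\beta)$-predictable. Parts (a) and (b) then follow from the discussion of Algorithm 1. Part (c) follows from Lemma A.1, applied to $P_{\widehat\pi}$ and to $\widehat P_{\widehat\pi}$. The argument below adapts [1, 11] to the robust Bellman equation.

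Let $V^{x,\alpha}$ equal $\alpha$ at $x$ and solve the equation in Algorithm 2 at all other states. By contraction, it is unique and is $1$-Lipschitz in $\alpha$ in the supremum norm. It does not depend on the samples or rewards at $x$. The full solution satisfies $V=V^{x,V(x)}$.

Suppose that $a$ is greedy at $x$, and increase $\zeta(x,a)$ by $h>0$. By monotonicity, $V(x)$ increases by some $\Delta\ge h$. By the Lipschitz property, no coordinate of $V$ increases by more than $\Delta$. The values of the other actions at $x$ therefore increase by at most $\gamma\Delta$. Action $a$ is now greedy with margin at least $(1-\gamma)h$.

It follows that, with everything else fixed, the values of $\zeta(x,a)$ for which $a$ is greedy with margin at most $\omega$ lie in an interval of length $\omega/(1-\gamma)$. Take
$$\omega=\frac{\beta(1-\gamma)}{N|\mathbf A|n}.$$
With probability at least $1-\beta$, the margin exceeds $\omega$ at every state.

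Consider the multiples $\alpha$ of $\omega/2$ in $[0,2/(1-\gamma)]$. For each, take the greedy policy of $V^{x,\alpha}$ away from $x$, with fixed tie-breaking, and extend it by every possible action at $x$. Let $\mathcal L_x$ be the resulting list. Some such $\alpha$ is within $\omega/2$ of $V(x)$, so $\widehat\pi\in\mathcal L_x$ on the margin event. Finally,
$$|\mathcal L_x|\le\frac{5|\mathbf A|}{(1-\gamma)\omega}=M.\qquad∎$$

## E Proofs for Section 5

### E.1 Upper Bounds in Theorem 5.1

Take $\beta=1/9$, and choose the least $n$ with $t_n>48T\log_2N$. Accept if $3t_{\rm mix}(\widehat P_\pi)\le48T\log_2N$ for all $\pi$.

Theorem 4.2 with $M=|\mathbf A|^N$ holds for all policies simultaneously: apply it to the rule that selects a violating policy whenever one exists. On its event, the test accepts if all nominal mixing times are at most $T$. Acceptance in turn implies that they are all at most $48T\log_2N$. This proves the upper bound in (a). For (b), we have $M=1$, and Lemma A.1 extends the conclusion to the uncertainty set. ∎

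### E.2 Two Priors

Choose $m=2^d$ with $4m\le N<8m$. Put $D=d+7$, and let $b$ be the power of two in $[D,2D)$. Partition $\{1,\dots,m\}$ into groups of size $b$. Call a distribution $q$ on this set *spread* if $q(i)\ge1/(5m)$ for all $i$. Call it *avoidable* if it vanishes somewhere in every group.

**Lemma E.1.** *For large $m$, there are priors $\mu_0$ on spread distributions and $\mu_1$ on avoidable distributions with the following property. For some integer $\ell\ge cm/\log m$, the two mixture laws of $\ell$ samples differ by at most $1/10$ in total variation.*

*Proof.* Let $y_1,\dots,y_D$ be the extremal points of the Chebyshev polynomial $T_{D-1}$, transported to $[5,5+20D^2]$. Let $l_j$ be their Lagrange basis. The signs of $l_j(0)$ alternate, so
$$\sum_j|l_j(0)|=T_{D-1}\Big(1+\frac1{2D^2}\Big)\le\cosh1<2.$$
Put $a_j=l_j(0)/(y_j-1)$. Then $\sum_j|a_j|\le1/2$ and $\sum_j|a_j|y_j\le5/2$.

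Write $[y]$ for the point mass at $y$, and define
$$\nu=[0]-[1]+\sum_ja_j\big([y_j]-[1]\big).$$
This signed measure annihilates every polynomial $\varphi$ of degree at most $D$. To see this, interpolate $(\varphi(w)-\varphi(1))/(w-1)$ at the $y_j$ and evaluate at $0$.

The negative and positive parts of $\nu$ have equal mass, which is at least $1$. Normalize them to obtain the laws of $W_0$ and $W_1$, respectively. Both variables are bounded by $\Lambda=25D^2$, and they share their first $D$ moments. Moreover,
$$W_0\ge1,\qquad \Pr(W_1\ne0)\le\tfrac12,\qquad \mathbb EW_0=\mathbb EW_1\in[1,\tfrac52].$$

Let $\lambda=D/(4e\Lambda)$. Expanding the Poisson probabilities in moments gives
$$\big\|\mathbb E\,{\rm Poi}(\lambda W_0)-\mathbb E\,{\rm Poi}(\lambda W_1)\big\|_{\rm TV}\le\sum_{j>D}\frac{(2\lambda\Lambda)^j}{j!}\le2^{-D}.$$

Draw $m$ independent weights $w_i$ from either law, and let $q\propto w$, with $q$ arbitrary if all weights vanish. Given the weights, draw independent counts ${\rm Poi}(\lambda w_i)$. The two laws of the count vector differ by at most $m2^{-D}=1/128$. Listing the counted points in random order produces ${\rm Poi}(\lambda\sum_iw_i)$ independent samples from $q$.

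By Chebyshev's inequality, with probability $1-o(1)$ we have $\sum_iw_i\in[m/2,5m]$ and at least $\ell=\lfloor\lambda m/4\rfloor$ samples. Under the first law, $q$ is therefore spread with probability $1-o(1)$. Under the second, it is avoidable with probability at least $1-m2^{-b}-o(1)$. Conditioning on these two properties defines $\mu_0$ and $\mu_1$. The laws of the first $\ell$ samples then differ by at most $2/128+o(1)$. ∎

### E.3 The Hard Family

The state space has the following parts.

- A binary tree of depth $d$, with a *root* and $m$ *leaves*.
- A set of $m$ *relays*, grouped as in Section E.2. Each group is the bottom level of its own binary tree of depth $\log_2b$. The top of that tree is the group's *entrance*.
- A *hub*, and enough surplus states to bring the total to $N$.

Fix $\theta\in(0,1)$. Leaves, the hub and surplus states stay in place with probability $1-\theta$. Otherwise, a leaf $x$ under action $a$ moves to a relay drawn from $q_{x,a}$, while the hub and surplus states move to a uniformly chosen entrance.

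All other states are *switches* with two exits. The exits of an internal tree node are its children. The exits of a relay are the root and the hub. We use two versions of the model.

- **Controlled version.** Action 1 takes the first exit of a switch immediately, and every other action takes the second. We require $\theta\le1/(3d+4)$.
- **Robust version.** There is one action. A switch takes each exit with probability $\kappa=2k\delta/3$ and otherwise stays in place. We set $\theta=20b\kappa$. The restriction on $\delta$ in Theorem 5.1(c) ensures $k\kappa\le1/3$ and $33b\kappa\le1/2$.

**Lemma E.2.** *If some $q_{x,a}$ is avoidable, then $\mathcal F$ has a multichain member.*

*Proof.* Route the root to $x$, and use action $a$ there. Send the relays in the support of $q_{x,a}$ to the root, and all other relays to the hub. Route each entrance to a relay outside that support. The states reachable from the root and those reachable from the hub now form disjoint closed sets.

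In the robust version, the adversary implements this routing by conditioning each switch on not taking its unwanted exit. This is allowed, because the conditioned row satisfies
$$kD_k=\int_0^\kappa(1-v)^{-k}\,dv\le\frac{\kappa}{1-k\kappa}\le\frac{3\kappa}2=k\delta.\qquad∎$$

**Lemma E.3.** *If every $q_{x,a}$ is spread, then every $Q\in\mathcal F$ has mixing time $O(d/\theta)$ in the controlled version and $O(d^5/\kappa)$ in the robust version. In the robust version, the nominal chain satisfies the latter bound for arbitrary $q_{x,a}$.*

*Proof.* **Step 1: transition probabilities.** Call a change of state a *move*. In the robust version, (A.2) shows that a set of nominal probability at least $2\kappa$ retains probability at least $(\sqrt2-\sqrt{3/2})^2\kappa\ge\kappa/30$. It also shows that every state moves with probability between $\kappa/30$ and $\alpha:=33b\kappa$.

In both versions, therefore, the following holds at a leaf or the hub. A set of other states with nominal probability at least $\theta/(10b)$ receives the next move with probability at least $1/(1000b)$.

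**Step 2: a common target.** Say that a relay *prefers* the exit that it is more likely to take under $Q$, with ties going to the hub. There are two cases.

If at least half of the groups consist entirely of relays that prefer the root, let $w$ be the root. From the hub, the entrances of these groups have nominal probability at least $\theta/2$.

Otherwise, at least $m/(2b)$ relays prefer the hub, and we let $w$ be the hub. From any leaf, these relays have nominal probability at least $\theta/(10b)$, because $q_{x,a}$ is spread.

From any state, the chain reaches the root or the hub within $d+2$ moves. By Step 1, it therefore reaches $w$ within $2d+4$ moves with probability at least $1/(2000b)$, along a route with at most two moves out of non-switch states.

**Step 3: the controlled version.** If $w$ is the hub, put $w'=w$. Otherwise, let $w'$ be the leaf to which the policy routes the root. Put $t_0=3\lceil1/\theta\rceil$.

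Each holding time at a non-switch state is at most $\lceil1/\theta\rceil$ with probability at least $1-1/e$, independently of the route. So the chain reaches $w'$ by time $t_0$ with probability at least $c/b$. It then stays there until $t_0$ with probability at least $(1-\theta)^{t_0}\ge c$. Thus $Q^{t_0}(x,w')\ge c/b$ for all $x$, which gives $t_{\rm mix}(Q)=O(b/\theta)$.

**Step 4: the robust version.** By Steps 1 and 2, the expected hitting time of $w$ from any state is at most $H=Cd^2/\kappa$. Write $Q=(1-\alpha)I+\alpha Q'$ with $Q'$ stochastic. Then $Q^t$ is a binomial mixture of powers of $Q'$. By unimodality of the binomial law,
$$\|Q^{t+1}(w,\cdot)-Q^t(w,\cdot)\|_{\rm TV}\le\alpha\max_i\Pr({\rm Bin}(t,\alpha)=i)\le C\sqrt{\alpha/t}.$$
The hitting time exceeds $16H$ with probability at most $1/16$. For $t\ge32H$, the strong Markov property gives
$$\|Q^t(x,\cdot)-Q^t(w,\cdot)\|_{\rm TV}\le\frac1{16}+CH\sqrt{\alpha/t}.$$
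Hence $t_{\rm mix}(Q)=O(H+\alpha H^2)=O(d^5/\kappa)$.

In the nominal chain, the next move of every relay is to the hub with probability $1/2$. Step 4 therefore applies with $w$ equal to the hub, whatever the $q_{x,a}$ are. ∎

### E.4 Lower Bounds in Theorem 5.1

For (a), use the controlled version with $\theta=C'd/T$, where $C'$ is the constant from Lemma E.3. The hypothesis $T\ge C\log^2N$ ensures $\theta\le1/(3d+4)$. For (c), use the robust version. By Lemmas E.2 and E.3, a verifier must accept when all $q_{x,a}$ are spread and reject when one is avoidable. In the robust version, all these instances satisfy $t_{\rm mix}(P)\le T$.

Suppose that a verifier has cost $J$. Draw all $q_{x,a}$ independently from $\mu_0$. Some fixed leaf-action pair receives at most $J/(m|\mathbf A|)$ queries in expectation. The expected number of moves observed at this pair is then at most $\theta J/(m|\mathbf A|)$.

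Consider the event that the verifier accepts after observing at most $\ell$ moves at this pair. By Markov's inequality, its probability is at least
$$\frac23-\frac{\theta J}{m|\mathbf A|\ell}.$$
The event depends on this pair's distribution only through the first $\ell$ draws from it. Replacing that pair's prior by $\mu_1$ thus changes its probability by at most $1/10$. After the replacement, its probability is at most $1/3$. Therefore
$$J\ge\frac7{30}\cdot\frac{m|\mathbf A|\ell}{\theta}\ge\frac{cN^2|\mathbf A|}{\theta\log N}.$$
Substituting $\theta=\Theta(\log N/T)$ proves (a). Substituting $\theta=\Theta(k\delta\log N)=\Theta(\log^6N/T)$ proves (c). ∎

### E.5 Proof of Proposition 5.2

The distance of $K$ from stationarity at time $t$ is $(1-1/N)(1-1/\tau_0)^t$, which gives the stated mixing time.

**(a)** Suppose that the verifier uses $J$ expected samples on $K$. Among $\lfloor N/2\rfloor$ disjoint pairs of states, one receives at most $J/\lfloor N/2\rfloor$ expected queries. The verifier sees a move from this pair with probability at most $J/(\tau_0\lfloor N/2\rfloor)$. Until it does, its run can be coupled with a run on the chain in which both states are absorbing. That chain must be rejected, so this probability is at least $1/3$.

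**(b)** The states are independently absorbing in $\widehat K$, each with probability at least $4^{-n/\tau_0}\ge N^{-1/2}$. Hence at least two are absorbing with probability tending to one.

**(c)** Put $F=6n/\tau_0$. By Chernoff's bound, with probability tending to one, at most $F$ observed moves leave each state and at most $F$ enter each state. In $t$ steps, $\widehat K$ then makes at most $j=48t/\tau_0$ moves with probability at least $7/8$.

Fix $x$. At most $(F+1)^{2j}$ states have a $j$-move forward neighborhood that meets that of $x$. If this number is less than $N$, then $\bar d_{\widehat K}(t)\ge3/4$. By (3.1), this cannot happen at $t=t_{\rm mix}(\widehat K)$, which gives the bound.

**(d)** Take the controlled version from Section E.4 with every $q_{x,a}$ uniform. Then $\mathfrak p_\wedge=\theta/m$. If $n\le m/(4\theta)$, a fixed leaf-action pair yields at most $m/2$ moves with probability tending to one. Given this, the observed relays cover some entire group with probability at most $(m/b)2^{-b}=o(1)$. If they cover no group, the routing in Lemma E.2 produces two disjoint closed sets in the empirical MDP. ∎
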